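# A Dimension-Free Structure Theorem for Polytopes That Pass the Determinant Test of Gradient Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some gradient projection algorithms choose their working set by halving a tolerance until the Gram determinant of the nearly active gradients is at least that tolerance. We ask when the tolerance stays above a number $\epsilon$ that does not depend on the dimension $n$. For bounded feasible sets given by linear constraints with unit gradients, the answer has three parts. First, if the tolerance is at least $\epsilon$ at every vertex, then the polytope is combinatorially the product of a cube and a polytope with at most $\exp(O(\epsilon^{-10}))$ facets. Second, exponential dependence on $1/\epsilon$ is unavoidable, and above the sharp threshold $(5+\sqrt5)/8$ only combinatorial cubes remain. Third, the graph of such a polytope has diameter $n+O(\epsilon^{-21})$.

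## 1. Introduction

Gradient projection methods, which go back to Rosen [1], need a well-conditioned set of nearly active constraints at each iterate. We study the choice of this set for the problem

$$\min\ f(x)\qquad \text{s.t.}\quad c_j(x)=a_j^Tx-b_j\le 0,\quad j\in I, \tag{1}$$

where $I=\{1,\dots,m\}$, $x\in R^n$, and the feasible set $P$ is bounded. We take $\|a_j\|=1$, because the test below is not invariant under scaling of the constraints.

In 2013, Wang, Hua, and Tang [2] gave a generalized gradient projection filter algorithm. Its inner loop A halves a tolerance $\epsilon$ until the matrix $A$ of $\epsilon$-active gradients satisfies $\det(A^TA)\ge\epsilon$. Following Su [3], they note that the loop is finite under a linear independence assumption. This leaves a natural question: *for which feasible sets is the number of halvings bounded independently of the dimension?* Boxes have this property. We show that, among polytopes, there is essentially nothing else.

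The closest earlier results concern polytopes with controlled angles. Coxeter [4] showed that a polytope without obtuse dihedral angles is a product of simplices. Gromov [5] studied lower bounds on exterior dihedral angles, which in general allow infinitely many combinatorial types even in dimension three. Assarf and Nill [6] proved a dimension-free splitting theorem of the same form as ours for smooth Fano polytopes with many vertices, under lattice hypotheses that are absent here.

Bonifas et al. [7], Eisenbrand and Vempala [8], and Dadush and Hähnle [9] bounded the diameter, or the number of pivots, in terms of the width of the normal cones. For our class with $\epsilon$ fixed, the bound of [9] has order $n^{3/2}\log n$, and we know of no better one. We obtain $n+O(1)$. Our final counting step is modeled on arguments for Boolean functions of low sensitivity or degree, due to Simon [10] and to Nisan and Szegedy [11].

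The paper is arranged as follows. Section 2 reduces the question to a determinant at the vertices. Section 3 proves the structure theorem. Section 4 derives bounds on the tolerance and on the graph of $P$. The last section gives examples. We do not use the convergence theorems of [2].

## 2. Preliminaries and the Determinant Test

Let $J(x)=\{j\in I:c_j(x)=0\}$. For a vertex $v$, let $A_v=(a_j,\ j\in J(v))$ and $G_v=A_v^TA_v$. The letter $C$ denotes absolute constants, and $\gamma$ is the standard Gaussian measure.

*Definition 1.* The vertex determinant of $P$ is $\Delta(P)=\min_v\det G_v$.

*Definition 2.* A set $S\subseteq I$ is *compatible* if $S\subseteq J(v)$ for some vertex $v$. A *conflict* is a minimal set that is not compatible.

At a feasible point $x$, inner loop A of [2] reads as follows. We supply a minus sign missing from the printed index set, and an empty determinant equals $1$.

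**Inner loop A**

- (S1) Given $\epsilon_0>0$, set $i=0$.
- (S2) Let $J_i=\{j\in I:-\epsilon_i\le c_j(x)\le0\}$ and $A=(a_j,\ j\in J_i)$. If $\det(A^TA)\ge\epsilon_i$, return $\epsilon(x)=\epsilon_i$.
- (S3) Set $\epsilon_{i+1}=\epsilon_i/2$, increase $i$ by one, and go to S2.

We put $\epsilon(x)=0$ if the loop never stops.

**Lemma 3.** *At every vertex, $\epsilon(v)\le\det G_v$. Conversely, if $\Delta(P)>0$ and $t$ is large, then the loop for the dilate $tP$ returns at least $\min\{\epsilon_0,\Delta(P)/2\}$ at every feasible point.*

*Proof.* At a vertex, $J_i$ contains $J(v)$, whose gradients span $R^n$. So the determinant in S2 vanishes unless $J_i=J(v)$.

By compactness, there is $r>0$ such that $\{j:c_j(x)\ge-r\}$ is compatible for every $x\in P$. If $tr\ge\epsilon_0$, every set tested for $tP$ is therefore compatible. Deleting a unit column cannot decrease a Gram determinant, so S2 succeeds as soon as $\epsilon_i\le\Delta(P)$. □

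Thus the question is to describe the polytopes with $\Delta(P)\ge\epsilon$.

## 3. Global Structure of the Feasible Set

From now on we make the following assumptions.

- (A1) $P$ is nonempty and bounded, $\|a_j\|=1$ for all $j$, and every constraint is active somewhere in $P$.
- (A2) $\Delta(P)\ge\epsilon$, where $0<\epsilon\le1$.

Then $P$ is a simple $n$-dimensional polytope, and the constraints correspond to its facets. The normal cones $N_v=A_vR^n_+$ form a complete simplicial fan. Put

$$\Lambda=e/\epsilon,\qquad M=2\ln\Lambda,\qquad \eta=1/(2\sqrt\Lambda). \tag{2}$$

**Lemma 4.** *Let $A$ be a square matrix with unit columns, and let $G=A^TA$ satisfy $\det G\ge\epsilon$. Then the eigenvalues $\mu_i$ of $G$ lie in $[1/\Lambda,M]$, and*

$$\operatorname{tr}G^{-1}-n=\sum_i\frac{(\mu_i-1)^2}{\mu_i}\le\Lambda-e. \tag{3}$$

*Proof.* We have $\sum_i\mu_i=n$, which gives the equality in (3). It also shows that the nonnegative numbers $\psi_i=\mu_i-1-\ln\mu_i$ have sum at most $\ln(1/\epsilon)$. The bounds on $\mu_i$ follow from $\psi_i\ge-1-\ln\mu_i$ and $\psi_i\ge\mu_i/2-1$.

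The inequality $e^s-1-s\ge s^2/e$ for $s\ge-1$ gives $(\mu_i-1)^2/\mu_i\le e(e^{\psi_i}-1)$. Finally, $\sum_i(e^{\psi_i}-1)\le e^{\sum_i\psi_i}-1\le1/\epsilon-1$. □

For $i\in J(v)$, exactly one edge at $v$ leaves the facet $i$. Let $u$ be its unit direction, and define its *tilt* at $v$ by $\tau(v,i)=\|a_i+u\|$. If the edge ends at $w$ and $J(w)\setminus J(v)=\{j\}$, we say that it *exchanges* $i$ and $j$. Then $\tau(w,j)=\|a_j-u\|$, so

$$\|a_i+a_j\|\le\tau(v,i)+\tau(w,j). \tag{4}$$

**Lemma 5.**

(i) *At every vertex, $\sum_{i\in J(v)}\tau(v,i)^2\le\Lambda-e$.*

(ii) *Every face $F$, described by unit normals in its affine hull, has $\Delta(F)\ge\epsilon$.*

(iii) *A face of dimension $T$ has at most $\epsilon^{-1/2}(2\sqrt M)^T$ vertices.*

*Proof.* (i) Let $\theta=-a_i^Tu\in(0,1]$. The vector $u$ is $-\theta$ times the $i$th column of $A_v^{-T}$, so $\theta^{-2}=(G_v^{-1})_{ii}$. Hence $\tau(v,i)^2=2(1-\theta)\le\theta^{-2}-1$. Sum over $i$ and use (3).

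(ii) At a vertex $v$ of $F$, $\det G_v$ is a product of two Gram determinants. The first belongs to the normals defining $F$ and is at most $1$. The second belongs to the projections of the other normals onto the direction space of $F$. These projections have length at most $1$, so normalizing them cannot decrease the second factor.

(iii) By (ii), it suffices to treat $P$ itself. By Lemma 4,

$$\gamma(N_v)=\frac{|\det A_v|}{(2\pi)^{n/2}}\int_{R^n_+}e^{-\|A_v\xi\|^2/2}\,d\xi\ge\sqrt\epsilon\,(2\sqrt M)^{-n}.$$

These measures sum to $1$. □

Every $g\in R^n$ has a unique representation $g=\sum_j\lambda_j(g)a_j$ in which $\lambda(g)\ge0$ has compatible support. The multiplier map $\lambda$ is continuous and is given by $A_v^{-1}g$ on $N_v$. Applying Lemma 4 along a segment, we obtain

$$\|\lambda(g)-\lambda(g')\|\le\sqrt\Lambda\,\|g-g'\|. \tag{5}$$

**Lemma 6.** *For $i\ne j$ we have $\|a_i-a_j\|^2\ge2/\Lambda$. If $\{i,j\}$ is compatible, then also $\|a_i+a_j\|^2\ge2/\Lambda$. Every conflict has at most $\Lambda+1$ elements.*

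*Proof.* The first claim is (5) with $g=a_i$ and $g'=a_j$. The second follows from Lemma 4.

Let $S$ be a conflict, and let $\Sigma$ be the standard simplex in $R^S$. For $\xi\in\Sigma$, let $\phi(\xi)$ be the restriction of $\lambda(\sum_{j\in S}\xi_ja_j)$ to $S$. Proper subsets of $S$ are compatible, so $\phi$ is the identity on the boundary of $\Sigma$. The set $S$ is not compatible, so $\phi(\xi)$ always has a zero coordinate.

If $\phi$ had no zero, then $\phi/\|\phi\|_1$ would retract $\Sigma$ onto its boundary, which is impossible. Thus $\phi(\xi)=0$ at some interior point $\xi$. Let $\xi_j>0$ be its smallest coordinate, and obtain $\xi'$ by setting that coordinate to zero. The multiplier vector of $\sum_i\xi_i'a_i$ is $\xi'$. Therefore (5) gives

$$(|S|-1)\xi_j^2\le\|\xi'\|^2\le\Lambda\xi_j^2.\qquad\square$$

Let $0<\delta\le\eta$. Call $j$ a *$\delta$-partner* of $i$ if $\|a_i+a_j\|\le\delta$. By Lemma 6, an index $i$ has at most one $\delta$-partner, denoted by $\bar i$, and $\{i,\bar i\}$ is not compatible. An edge is *$\delta$-bent* if the two indices it exchanges are not $\delta$-partners.

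By (4) and Lemma 5, the *average* vertex lies on few bent edges. The next lemma extends this to every vertex.

**Lemma 7.** *For $0<\delta\le\eta$, every vertex lies on at most $180\Lambda^2\sqrt M\,\delta^{-2}$ edges that are $\delta$-bent.*

*Proof.* Fix $v$. Let $H$ be the set of $i\in J(v)$ whose edge at $v$ is bent, and suppose that $H\neq\emptyset$.

If $i\in H$ has a partner, then $(J(v)\setminus\{i\})\cup\{\bar i\}$ is not compatible, since otherwise the edge would exchange $i$ and $\bar i$. So this set contains a conflict $B_i\cup\{\bar i\}$, where $B_i\subseteq J(v)\setminus\{i\}$ and $|B_i|\le\Lambda$. If $i$ has no partner, put $B_i=\emptyset$.

Join each $i\in H$ to the members of $B_i\cap H$. This graph has average degree at most $2\Lambda$. By Turán's theorem, it has an independent set $U$ with

$$T:=|U|\ge\frac{|H|}{2\Lambda+1}. \tag{6}$$

Let $F$ be the $T$-dimensional face on which $J(v)\setminus U$ is active. For each $i\in U$, the set $B_i$ is active throughout $F$, so a partner of $i$ is active nowhere on $F$. Hence *every* edge of $F$ that leaves a facet $i\in U$ is bent.

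Let $V_r$ be the set of vertices of $F$ at which at least $r$ indices of $U$ are active. Then $V_T=\{v\}$. For $1\le r\le T$, the vertices of $V_r$ lie on at least $r|V_r|/2$ distinct bent edges with both ends in $V_{r-1}$. By (4), each of these edges has tilt greater than $\delta/2$ at one of its ends. By Lemma 5(i), at most $4\Lambda/\delta^2$ edges have such a tilt at a given vertex. Therefore

$$r|V_r|\le\frac{8\Lambda}{\delta^2}|V_{r-1}|.$$

Multiplying these inequalities and using Lemma 5(iii), we get

$$\Big(\frac{T\delta^2}{8e\Lambda}\Big)^T\le T!\,\Big(\frac{\delta^2}{8\Lambda}\Big)^T\le|V_0|\le\epsilon^{-1/2}(2\sqrt M)^T.$$

If $T\ge\ln\Lambda$, then $\epsilon^{-1/2}\le e^{T/2}$, and so $T\le72\Lambda\sqrt M\,\delta^{-2}$. This bound is trivial if $T<\ln\Lambda$. Now use (6) and $2\Lambda+1\le5\Lambda/2$. □

We fix the constants

$$k_0=720\Lambda^3\sqrt M,\quad \delta=\frac{\sqrt\epsilon}{k_0},\quad k=\frac{180\Lambda^2\sqrt M}{\delta^2},\quad K=2\Lambda+2k(2M+7). \tag{7}$$

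Then $\delta\le\eta$ and $k\le K\le C\Lambda^9M^{5/2}\le C\epsilon^{-10}$.

From now on, *partner* means $\delta$-partner for this $\delta$. A *flip* is an edge that exchanges an index with its partner. If the edge leaving $i$ at $v$ is a flip, its other end is written $v^i$. By Lemma 7, each vertex lies on at most $k_0$ edges that are $\eta$-bent, and on at most $k$ edges that are not flips.

We now deform the fan so that partners become exactly opposite. During the deformation, the vertex determinants obey a perturbed heat equation.

**Lemma 8.** *There are unit vectors $\tilde a_j$, $j\in I$, with the following properties.*

(i) *$\tilde a_{\bar i}=-\tilde a_i$ whenever $i$ has a partner.*

(ii) *The matrices $\tilde A_v=(\tilde a_j,\ j\in J(v))$ satisfy $\det(\tilde A_v^T\tilde A_v)\ge\epsilon/4$.*

(iii) *The cones $\tilde N_v=\tilde A_vR^n_+$ form a complete simplicial fan with the same compatible sets.*

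*Proof.* Put $p_i=(a_i+a_{\bar i})/2$ if $i$ has a partner, and $p_i=0$ otherwise. For $0\le t\le\infty$, let

$$a_i(t)=a_i-(1-e^{-t})p_i.$$

If $i$ has a partner, then $a_i(t)$ is a convex combination of $a_i$ and $-a_{\bar i}$, and

$$a_i'(t)=-e^{-t}p_i=-\tfrac12\big(a_i(t)+a_{\bar i}(t)\big). \tag{8}$$

In all cases $\|a_i(t)\|\le1$ and $\|a_i'(t)\|\le e^{-t}\delta/2$.

Let $D_v(t)$ be the determinant of $(a_j(t),\ j\in J(v))$, with its sign fixed so that $D_v(0)>0$. We differentiate column by column. There are three cases for the column $i$.

*Case 1* ($i$ has no partner). The contribution is zero.

*Case 2* (the edge leaving $i$ is a flip). The vectors $a_i$ and $a_{\bar i}$ lie on opposite sides of the common wall of $N_v$ and $N_{v^i}$. So replacing $a_i(t)$ by $a_{\bar i}(t)$ turns $D_v(t)$ into $-D_{v^i}(t)$. By (8), the contribution is $(D_{v^i}-D_v)/2$.

*Case 3* ($i$ has a partner, but the edge is not a flip). Since $\bar i$ is also the only $\eta$-partner of $i$, the edge is $\eta$-bent. There are at most $k_0$ such columns. By Hadamard's inequality, each contributes at most $e^{-t}\delta/2$ in absolute value.

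Since $k_0\delta=\sqrt\epsilon$, we obtain

$$D_v'(t)\ge\frac12\sum_{\text{flips }i\text{ at }v}\big(D_{v^i}(t)-D_v(t)\big)-\frac{\sqrt\epsilon}{2}e^{-t}. \tag{9}$$

The sum in (9) is nonnegative at a vertex that minimizes $D_v(t)$. Hence the locally Lipschitz function $\min_vD_v(t)$ has derivative at least $-\sqrt\epsilon\,e^{-t}/2$ almost everywhere. It follows that $D_v(t)\ge\sqrt\epsilon/2$ for all $v$ and all $t\le\infty$. The vectors $\tilde a_j=a_j(\infty)/\|a_j(\infty)\|$ therefore satisfy (i) and (ii).

For (iii) we use a standard degree argument for piecewise linear maps (compare [12]). The map $\Phi_t(g)=\sum_j\lambda_j(g)a_j(t)$ is continuous and positively homogeneous. On $N_v$ it is linear, with determinant $D_v(t)/D_v(0)>0$. So it vanishes only at $0$. Since $\Phi_0$ is the identity, $\Phi_\infty$ is proper and has degree $1$.

Every point has finitely many preimages under $\Phi_\infty$. Each preimage has local degree at least $1$, because generic nearby values are attained near it and all Jacobians are positive. The local degrees sum to $1$, so $\Phi_\infty$ is a bijection. It maps the old fan onto the new cones. □

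**Lemma 9.**

(i) *If $E\subseteq R^n$ is a Borel set with $\gamma(E)\ge4^{-k}$, then $\gamma(\tilde A_vE)\ge e^{-K}$ for every vertex $v$.*

(ii) *Let $W$ be a set of vertices connected by flips within $W$, and let $v\in W$. Suppose that each member of $W$ has at least $n-d$ flips leading into $W$. Then $2^{n-d}\le|W|\le2^n$, and*

$$\bigcup_{w\in W}\tilde N_w=\tilde A_vE,$$

*where $E$ is a union of $|W|$ orthants. In particular, $\gamma(E)\ge2^{-d}$.*

*Proof.* (i) Let $\mu_i$ be the eigenvalues of $\tilde A_v^T\tilde A_v$, and put $\tilde M=2\ln(4\Lambda)$. By Lemma 4 with $\epsilon/4$ in place of $\epsilon$, we have $\mu_i\le\tilde M$ and $\sum_i(\mu_i-1)^2\le4\Lambda\tilde M$. Also $\sum_i(\mu_i-1)=0$.

Let $\omega(\xi)=\|\tilde A_v\xi\|^2-\|\xi\|^2$ and $s=1/(2\tilde M)$. Since $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$,

$$\int e^{s\omega/2}\,d\gamma=\prod_i\big(1-s(\mu_i-1)\big)^{-1/2}\le e^{2s^2\Lambda\tilde M}=e^{s\Lambda}.$$

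Hölder's inequality gives

$$\gamma(E)^{1+s}\le\Big(\int_Ee^{-\omega/2}\,d\gamma\Big)^s\int e^{s\omega/2}\,d\gamma.$$

Therefore

$$\gamma(\tilde A_vE)=|\det\tilde A_v|\int_Ee^{-\omega/2}\,d\gamma\ge\frac{\sqrt\epsilon}{2}\,e^{-\Lambda}\gamma(E)^{2\tilde M+1}\ge e^{-2\Lambda}\gamma(E)^{2M+7}\ge e^{-K}.$$

(ii) Each $J(w)$, $w\in W$, arises from $J(v)$ by replacing some indices by their partners. This identifies $w$ with a vector in $\{\pm1\}^n$, and it identifies flips with edges of the hypercube. By Lemma 8(i), $\tilde N_w$ is the image of the corresponding orthant under $\tilde A_v$.

A nonempty subgraph of the hypercube with minimum degree at least $r$ has at least $2^r$ vertices [10]. To see this, split it along the direction of one of its edges and apply induction to both parts. Taking $r=n-d$ proves the claim. □

We can now prove the main result.

**Theorem 10.** *Suppose that (A1) and (A2) hold. Then $P$ is combinatorially equivalent to $Q\times[0,1]^q$ for some $q\geq0$, where $Q$ is a face of $P$ with at most $\exp(C\epsilon^{-10})$ facets.*

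*Moreover, let $i_l,\bar i_l$ $(l=1,\dots,q)$ be the pairs of opposite facets of the cube factor. There are orthonormal vectors $o_1,\dots,o_q$ such that*

$$\sum_{l=1}^q\Big(\|a_{i_l}-o_l\|^2+\|a_{\bar i_l}+o_l\|^2\Big)\le30\Big(\frac1\epsilon-1\Big). \tag{10}$$

*Proof.* Let $Z_i$ be the set of vertices at which $i$ is active and the edge leaving $i$ is not a flip. Call $i$ *exceptional* if $Z_i\ne\emptyset$. We first bound the number of exceptional indices.

Let $i$ be exceptional. Choose $j$ such that some edge that is not a flip exchanges $i$ and $j$. Let $Z_{ij}\subseteq Z_i$ consist of the vertices at which the edge leaving $i$ brings in $j$.

Take $v\in Z_{ij}$, and let $w$ be the other end of this edge. At least $n-1-2(k-1)\ge n-2k$ indices $l\in J(v)\cap J(w)$ give a flip at both $v$ and $w$. For each such $l$, the sets $J(v^l)$ and $J(w^l)$ again differ by the exchange of $i$ and $j$. Hence $v^l\in Z_{ij}$.

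Apply Lemma 9, with $d=2k$, to a component of $Z_{ij}$ under flips. This gives

$$\sum_{v\in Z_i}\gamma(\tilde N_v)\ge e^{-K}. \tag{11}$$

Each vertex belongs to at most $k$ of the sets $Z_i$, and $\sum_v\gamma(\tilde N_v)=1$ by Lemma 8(iii). Summing (11) over $i$ shows that at most $ke^K$ indices are exceptional.

An index that is not exceptional has a partner. Let $\{i_l,\bar i_l\}$, $l=1,\dots,q$, be the pairs in which neither member is exceptional. Every remaining index is exceptional or is the partner of an exceptional index. So at most $2ke^K\le\exp(C\epsilon^{-10})$ indices remain.

Fix $l$. The set of vertices at which $i_l$ or $\bar i_l$ is active is closed under adjacency, and the graph of $P$ is connected. Thus exactly one of the two indices is active at each vertex, and replacing it by its partner gives another vertex.

Let $Q$ be the face on which $i_1,\dots,i_q$ are active. The sets $J(v)$ are exactly the sets obtained from a vertex of $Q$ by replacing any subset of $i_1,\dots,i_q$ by partners. These are the vertex-facet incidences of $Q\times[0,1]^q$, and the facets of $Q$ correspond to the remaining indices.

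It remains to prove (10). Square (4) for the flip of the $l$th pair at $v$, and average over all vertices $v$. That flip is an involution of the vertex set. Summing over $l$ and using Lemma 5(i), we get

$$\sum_l\|a_{i_l}+a_{\bar i_l}\|^2\le4(\Lambda-e).$$

At a vertex $v$ of $Q$, write $A_v=OG_v^{1/2}$ with $O$ orthogonal. By (3),

$$\|A_v-O\|_F^2=\sum_i(\sqrt{\mu_i}-1)^2\le\Lambda-e.$$

Let $o_l$ be the column of $O$ indexed by $i_l$. Since $\|a_{\bar i_l}+o_l\|^2\le2\|a_{i_l}+a_{\bar i_l}\|^2+2\|a_{i_l}-o_l\|^2$, the left side of (10) is at most $11(\Lambda-e)\le30(1/\epsilon-1)$. □

## 4. The Size of the Tolerance and of the Graph

Theorem 10 answers the question of Section 1 in the following form.

**Corollary 11.** *For each $\epsilon\in(0,1]$ there is a finite list of combinatorial polytopes with this property: a combinatorial type, of any dimension, has a realization satisfying (A1) and (A2) if and only if it is the product of a member of the list and a cube.*

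*Furthermore, if (A1) holds and $|m-2n|\ge2$, then at some vertex $v$,*

$$\epsilon(v)\le C\big(\ln|m-2n|\big)^{-1/10}. \tag{12}$$

*Proof.* List the point, and the types with at most $\exp(C\epsilon^{-10})$ facets that have a realization with $\Delta\ge\epsilon$. Necessity follows from Theorem 10 and Lemma 5(ii). Sufficiency follows from $\Delta(Q\times[0,1]^q)=\Delta(Q)$.

If $Q$ has $m_Q$ facets, then $|m-2n|=|m_Q-2\dim Q|\le m_Q$. When $\Delta(P)>0$, Theorem 10 with $\epsilon=\Delta(P)$ and Lemma 3 give (12). When $\Delta(P)=0$, Lemma 3 suffices. □

For $\epsilon$ close to $1$, the list is easy to determine.

**Theorem 12.** *If (A1) holds and $\Delta(P)>(5+\sqrt5)/8$, then $P$ is a combinatorial cube. The constant is sharp for every $n\ge2$.*

*Proof.* The constant equals $\sin^2(2\pi/5)$. At a corner of a polygon, the Gram determinant is the squared sine of the exterior angle. By Lemma 5(ii), every exterior angle of every two-dimensional face lies strictly between $2\pi/5$ and $3\pi/5$. The exterior angles of a polygon sum to $2\pi$, so each such face is a quadrilateral.

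A simple polytope of dimension at least three whose facets are combinatorial cubes is a combinatorial cube [13, Exercise 0.1]. Induction on the dimension of the faces proves the first claim. The product of a regular pentagon and a cube attains the constant. □

Theorem 10 already shows that the diameter is $n$ plus a bounded term. We now make that term polynomial in $1/\epsilon$, using two published results.

The first is the Gaussian concentration inequality [14]: for Borel sets $Y,Y'$,

$$\gamma(Y)\gamma(Y')\le\exp\big(-\operatorname{dist}(Y,Y')^2/4\big). \tag{13}$$

The second is [9, Theorem 3 and Lemma 5]. Suppose that, at each vertex of a simple $d$-dimensional polytope, every active unit normal has distance at least $\rho$ from the span of the others. Then the graph has diameter at most $8d^2\rho^{-1}(1+\ln(d/\rho))$.

**Theorem 13.** *Under (A1) and (A2), the number of vertices of $P$ lies between $2^{n-C\epsilon^{-10}}$ and $2^{n+C\epsilon^{-10}}$. The diameter of its graph satisfies*

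$$n-C\epsilon^{-10}\le\operatorname{diam}P\le n+C\epsilon^{-21}.$$

*Proof.* Divide the vertices into their components under flips. By Lemma 9 with $d=k$, each component has between $2^{n-k}$ and $2^n$ vertices, and its cones $\tilde N_w$ have total measure at least $e^{-K}$. So there are at most $e^K$ components, which proves the first claim.

Starting from any vertex, we can flip a new original index as long as fewer than $n-k$ have been flipped. We thus reach a vertex at which at least $n-k$ of the original indices are inactive. An edge removes only one active index, so the diameter is at least $n-k$.

For the upper bound, fix vertices $v_0$ and $w$. Starting at $v_0$, take a flip that brings in an index of $J(w)$ whenever one exists. The index that leaves is not in $J(w)$, so we stop at a vertex $v$ after at most $n$ steps.

Let $U$ consist of those $i\in J(v)\setminus J(w)$ that have no partner in $J(w)$. Every other index of $J(v)\setminus J(w)$ has an edge at $v$ that is not a flip. Hence

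$$|J(v)\setminus J(w)|\le k+|U|. \tag{14}$$

Let $\tilde\lambda$ be the multiplier map of the fan in Lemma 8. As in (5), it is $2\sqrt\Lambda$-Lipschitz. Let $\chi(g)$ be the norm of the restriction of $\tilde\lambda(g)$ to the indices in $U$ and their partners.

Let $Y$ be the union of the deformed cones of the flip component of $w$. None of these indices is active on that component. So $\chi=0$ on $Y$, and $\gamma(Y)\ge e^{-K}$.

The deformed cones of the component of $v$ cover $\tilde A_vE$, where $E$ is a union of orthants with $\gamma(E)\ge2^{-k}$. For $\xi\in E$ we have $\chi(\tilde A_v\xi)=\|\xi_U\|$.

A standard Gaussian variable has modulus at least $1/2$ with probability greater than $1/2$. Consequently, $\|\xi_U\|^2\ge|U|/8$ on at least half of the measure of each orthant. Let $E'$ be this part of $E$, and put $Y'=\tilde A_vE'$. Then $\gamma(E')\ge2^{-k-1}\ge4^{-k}$, so $\gamma(Y')\ge e^{-K}$ by Lemma 9(i).

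The Lipschitz bound and (13) now give

$$\frac{|U|}{32\Lambda}\le\operatorname{dist}(Y,Y')^2\le8K.$$

By (14), $v$ and $w$ lie in a common face of dimension at most $k+256\Lambda K\le C\Lambda^{10}M^{5/2}$. By Lemma 5(ii), this face satisfies the hypothesis of [9] with $\rho=\sqrt\epsilon$. Its diameter is therefore at most $C\Lambda^{41/2}M^6\le C\epsilon^{-21}$. □

## 5. Test Examples

*Example 14* (the factor $Q$ can be exponentially large). We adapt the address function of Boolean complexity (see [11]). Let $r\ge1$ and $n=r+2^r$. Use variables $y_1,\dots,y_r$ and $z_\sigma$, $\sigma\in\{\pm1\}^r$, each restricted to $[-1,1]$. For every $\sigma$, add the cut

$$\sum_{i=1}^r(1-\sigma_iy_i)+(1-z_\sigma)\ge\frac12, \tag{15}$$

scaled to have a unit gradient. Then (A1) holds and $m=2n+2^r$.

If the cut $\sigma$ is active, then $\sigma_iy_i\ge1/2$ for all $i$. So no two cuts are active together. A vertex on no cut has determinant $1$. At a vertex on a cut, exactly $n-1$ bounds are active, since with $n$ active bounds the left side of (15) would be an integer. The free variable must occur in the cut, and the determinant is $1/(r+1)$. Thus $\Delta(P)=1/(r+1)$.

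In a product $Q\times[0,1]$, each of the two bases misses only one facet, namely the other base. Here every facet $y_i=\pm1$, every facet $z_\sigma=-1$, and every cut misses at least two facets. The facet $z_\sigma=1$ misses $z_\sigma=-1$, which cannot be a base. So $P$ has no cube factor.

With $\epsilon=1/(r+1)$, the factor $Q=P$ in Theorem 10 has more than $2^{1/\epsilon}$ facets. Also, by Lemma 3, the exponent $1/10$ in (12) cannot be replaced by a number greater than $1$. The optimal exponent of $1/\epsilon$ in Theorem 10 lies between $1$ and $10$, and we have not determined it.

*Example 15* (the determinant is essential). Let $P$ be the product of $n/2$ regular hexagons. Every eigenvalue of every $G_v$ is $1/2$ or $3/2$, yet $m=3n$ and $P$ has no cube factor. So a test on the smallest singular value imposes no such structure. Here $\Delta(P)=(3/4)^{n/2}$, and at every vertex inner loop A returns an exponentially small tolerance although the active gradients are uniformly well conditioned.

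*Example 16* (linearity is essential). Consider the convex constraints $(x_{2l-1}^2+x_{2l}^2-1)/2\le0$, $l=1,\dots,n/2$. The active gradients are orthonormal at every feasible point, and there are only $n/2$ constraints. Thus the bound on $|m-2n|$ does not extend to nonlinear constraints.
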